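# Ill Posedness Stops Compounding: Minimax Rates for Proxy Panel Models at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** When confounders are observed only through proxies, the effect of a sequence of $K$ treatments is a functional of $K$ nested nonparametric instrumental variable regressions. Existing rates under source conditions lose a fixed fraction of their exponent with each nesting, unless the instruments of different periods are ordered by strength. We show that the causal model limits the total loss, however many periods there are. It suffices that, within each period, the treatment proxy detects to some polynomial order $\kappa>0$ the latent features that the outcome proxy detects. For function spaces with critical radius $\delta$ and a source condition of order $\beta\le 1$, the minimax rates are $\delta^{\lambda_K}$ for the nested regression and $n^{-1/2}+\delta^{1+\lambda_K}$ for the treatment effect. The exponent $\lambda_K$ is explicit and decreases to $\beta\kappa/(1+\kappa+\beta\kappa)$. This gives a necessary and sufficient condition for root $n$ estimation at every horizon. The lower bounds are built inside the causal model. They also show that completeness alone does not stop the compounding.

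## 1 Introduction and related work

Proxy variables identify the effect of a treatment sequence despite unobserved, time varying confounding (Ying et al., 2023). The identification uses one bridge function per period. The last bridge solves a nonparametric instrumental variable (NPIV) equation. Each earlier bridge solves an NPIV equation whose outcome is the next bridge.

Meza and Singh (2025) call this structure nested NPIV and analyze it for two periods. Suppose the function spaces have critical radius $\delta$ and the bridges satisfy source conditions of order $\beta\le1$. Write $b=\beta/(1+\beta)$. One inversion then has root mean square error $\delta^{b}$, and their sequential estimator has error $\delta^{b^2}$ after two. They recover $\delta^b$ under relative well posedness, which orders the instruments of the two equations by strength, together with closed range and alignment conditions.

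Iterating their sequential bound gives $\delta^{b^K}$. The sample size needed for a given accuracy is then doubly exponential in $K$, and the resulting conditions for root $n$ inference soon admit only nearly parametric spaces. We ask how hard the causal problem really is at horizon $K$.

**Contributions.** The equations that come from a causal model are special, because all of their operators factor through the latent confounders. We use this fact to follow the estimation error at the latent level. There, errors from different periods add.

The argument needs one condition, which compares the two proxies within a period and is indexed by an order $\kappa\ge0$. The case $\kappa=0$ is no restriction. Repeated measurements have $\kappa=1$, and standard Gaussian and convolution models have $\kappa>0$. The condition needs no smoothness of the latent dynamics or the treatment mechanism. It does not compare different periods and does not require a closed range.

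We prove that the minimax rates are $\delta^{\lambda_K}$ for the most deeply nested bridge and $n^{-1/2}+\delta^{1+\lambda_K}$ for the treatment effect, where

$$
\lambda_K=\lambda_\infty+(1-\lambda_\infty)\left\{\frac{\beta}{(1+\beta)(1+\kappa)}\right\}^{K},
\qquad
\lambda_\infty=\frac{\beta\kappa}{1+\kappa+\beta\kappa}. \tag{1}
$$

The upper bounds hold for all function spaces with critical radius $\delta$. The lower bounds hold for particular such spaces. When $\delta=n^{-\alpha}$, root $n$ estimation can be guaranteed if and only if $\alpha\ge1/(2+2\lambda_K)$. For $\beta=1$ the values are as follows.

| | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|---|
| $\lambda_K$ when $\kappa=0$ | 1/2 | 1/4 | 1/8 | 0 |
| smallest $\alpha$ when $\kappa=0$ | 1/3 | 2/5 | 4/9 | 1/2 |
| $\lambda_K$ when $\kappa=1$ | 1/2 | 3/8 | 11/32 | 1/3 |
| smallest $\alpha$ when $\kappa=1$ | 1/3 | 4/11 | 16/43 | 3/8 |

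The threshold $2/5$ that Meza and Singh obtain without relative well posedness is therefore sharp. Yet with repeated measurements, a panel of any length has a lower threshold than that. The exponent $\lambda_\infty$ is attained without knowledge of $\beta$ or $\kappa$.

**Related work.** Ai and Chen (2007) treat systems with different instruments for different equations by series methods. Bennett and Kallus (2021) and Shi et al. (2022) obtain inference in confounded decision processes from high level rate conditions on the bridges. Apart from Meza and Singh (2025), the closest work is Miao et al. (2022), who give finite sample bounds for a sequence of NPIV regressions. Their bounds involve measures of transition ill posedness that multiply across periods. They also assume that the map from one bridge to the preceding one is bounded on the hypothesis space. We assume neither kind of control, and we prove matching lower bounds.

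For a single equation, Chen and Reiss (2011) and Meunier et al. (2024) give minimax rates over smoothness classes. Dikkala et al. (2020), Bennett et al. (2023a,b), and Tan and Syrgkanis (2026) give upper bounds over general spaces.

Several of our ingredients are borrowed. The estimator combines their adversarial loss with the classical residual method of regularization (Engl et al., 1996); constrained minimal norm estimators appear in Bennett et al. (2023a,b). Deaner (2018) and Kallus et al. (2021) use the latent structure to study ill posedness in a single bridge equation. The bias identity in Section 5 is the multiperiod form of those in Chernozhukov et al. (2023) and Meza and Singh (2025). The lower bound couples the signs of two perturbations, as in Robins et al. (2009), and hides them among many covariates, as in Cai and Guo (2017). The new elements are the latent recursion, the exponent (1), and the causal construction that attains it.

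**Structure.** Section 2 gives the model and Section 3 the estimator. Section 4 states the upper and lower bounds. Section 5 treats inference. The appendices contain the proofs.

## 2 The proxy panel model

In period $t\in\{1,\dots,K\}$, a unit has a latent history $U_t$, an outcome proxy history $W_t$, a treatment proxy history $Z_t$, and a binary treatment $D_t$. Each history determines the previous one. Observed covariates are included in all three histories.

Let $I_t=D_1\cdots D_t$ and $I_0=1$. Let $Y^*$ be the potential outcome when every treatment is set to one. It is observed when $I_K=1$. The target is $\theta=\mathbb E(Y^*)$. Other treatment sequences are handled by relabeling. Fix a constant $M\ge1$, and set $q_0=1$.

**Assumption 1 (Proxy model).** The outcome satisfies $|Y^*|\le M$, and for each $t$:

1. $(Z_t,D_t)\perp (W_t,Y^*)\mid U_t,I_{t-1}=1$. For $t<K$, also $Z_t\perp U_{t+1}\mid U_t,I_t=1$.
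2. $\mathbb P(D_t=1\mid U_t,I_{t-1}=1)\ge 1/M$.
3. There are outcome and treatment bridges $h_t,q_t$ with
$$
\mathbb E\{h_t(W_t)-Y^*\mid U_t,I_t=1\}=0,\qquad
\mathbb E\{I_tq_t(Z_t)-I_{t-1}q_{t-1}(Z_{t-1})\mid U_t\}=0 .
$$

The first independence is the sequential latent randomization of Ying et al. (2023). The second is an exclusion restriction: the treatment proxy reaches later confounders only through treatment. Ying et al. derive the latent bridge equations from completeness. We assume them directly, as Kallus et al. (2021) do for one period.

For a function of period $t$ variables, write $\|f\|^2=\mathbb E(I_tf^2)$, with inner product $\langle\cdot,\cdot\rangle$. Set $U_{K+1}=W_{K+1}=Y^*$, $I_{K+1}=I_K$, and $h_{K+1}(y)=y$. The observable operators are

$$
T_th=\mathbb E\{h(W_t)\mid Z_t,I_t=1\},\qquad S_tg=\mathbb E\{g(W_{t+1})\mid Z_t,I_t=1\},
$$

with $S_0g=\mathbb E\,g(W_1)$. The latent operators are

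$$
A_th=\mathbb E\{h(W_t)\mid U_t,I_t=1\},\quad
B_tq=\mathbb E\{q(Z_t)\mid U_t,I_t=1\},\quad
V_tf=\mathbb E\{f(U_{t+1})\mid U_t,I_t=1\}.
$$

The operators $A_t$ and $B_t$ are contractions.

**Lemma 1 (Factorization).** Under Assumption 1, $\|V_t\|_{\rm op}\le M^{1/2}$ and

$$
T_t=B_t^*A_t,\qquad S_t=B_t^*V_tA_{t+1}. \tag{2}
$$

Moreover $\theta=\mathbb E\,h_1(W_1)$ and

$$
T_th_t=S_th_{t+1},\qquad T_t^*q_t=S_{t-1}^*q_{t-1}. \tag{3}
$$

**Example 1 (Two periods).** For $K=2$, equations (3) describe the time varying treatment example of Meza and Singh (2025). Their NPIV is $h_2$ and their nested NPIV is $h_1$. Relative well posedness compares $S_1$ with $T_2$. We use (2) instead: $S_t$ shares its left factor with $T_t$ and its right factor with $T_{t+1}$.

## 3 A simultaneous estimator over general spaces

We observe $2n$ independent units. The bridges are fitted on one half of the sample, whose average is denoted $\mathbb E_n$.

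Let $\mathcal H_t,\mathcal G_t$ be spaces of functions of $W_t$, and let $\mathcal Q_t,\mathcal F_t$ be spaces of functions of $Z_t$. All are bounded by $M$, and none needs to be convex. Set $\mathcal H_{K+1}=\{h_{K+1}\}$ and $\mathcal Q_0=\{1\}$. Define the losses

$$
\begin{aligned}
\ell_t(h,g,f)&=I_t\,[\,2\{h(W_t)-g(W_{t+1})\}f(Z_t)-f(Z_t)^2\,], &&(h,g,f)\in\mathcal H_t\times\mathcal H_{t+1}\times\mathcal F_t,\\
\ell'_t(q,p,f)&=2\{I_tq(Z_t)-I_{t-1}p(Z_{t-1})\}f(W_t)-I_tf(W_t)^2, &&(q,p,f)\in\mathcal Q_t\times\mathcal Q_{t-1}\times\mathcal G_t .
\end{aligned}
$$

Let $\mathcal L$ be the star hull of all these losses and of the functions $I_t(f^2-\tilde f^2)$, where $f,\tilde f$ are both in $\mathcal H_t$ or both in $\mathcal Q_t$.

**Assumption 2 (Function spaces).**

1. *Realizability:* $h_t\in\mathcal H_t$ and $q_t\in\mathcal Q_t$.
2. *Closedness:* $T_t\mathcal H_t-S_t\mathcal H_{t+1}\subset\mathcal F_t$ and $T_t^*\mathcal Q_t-S_{t-1}^*\mathcal Q_{t-1}\subset\mathcal G_t$.
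3. *Critical radius:* $\delta\in[(\log n/n)^{1/2},1]$ satisfies $\mathbb E\sup\{|\mathbb E_n(\varsigma\ell)|:\ell\in\mathcal L,\ \mathbb E\ell^2\le\delta^2\}\le\delta^2$, where the $\varsigma_i$ are independent random signs.

These are the usual conditions for adversarial estimation. As is customary, we take suprema to be measurable and minima to be attained.

**Algorithm 1 (Weighted minimal norm bridges).** Given weights $\mu_t>0$, let $(\hat h_1,\dots,\hat h_K)$ solve

$$
\min_{\tilde h_t\in\mathcal H_t}\ \sum_{t=1}^K\mu_t\,\mathbb E_n(I_t\tilde h_t^2)
\quad\text{subject to}\quad
\sup_{f\in\mathcal F_t}\mathbb E_n\,\ell_t(\tilde h_t,\tilde h_{t+1},f)\le C_0\delta^2\ \text{ for all }t .
$$

Define $(\hat q_1,\dots,\hat q_K)$ in the same way, with weights $\mu_t'$ and losses $\ell'_t(\tilde q_t,\tilde q_{t-1},f)$. If a program is infeasible, return any elements of the spaces.

The algorithm uses no latent quantity. Write its errors as $\Delta_t=\hat h_t-h_t$ and $\Delta_t'=\hat q_t-q_t$, with $\Delta_{K+1}=\Delta_0'=0$. Its residuals are

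$$
r_t=T_t\Delta_t-S_t\Delta_{t+1},\qquad r_t'=T_t^*\Delta_t'-S_{t-1}^*\Delta'_{t-1}.
$$

**Lemma 2 (Projected rates).** Suppose Assumptions 1 and 2 hold, and let $C_0$ be a sufficiently large constant depending on $M$. On an event of probability at least $1-1/n$, the true bridges are feasible and $\|r_t\|\vee\|r_t'\|\le 2C_0^{1/2}\delta$ for all $t$.

## 4 Main result: Minimax rates at every horizon

Below, $C$ denotes constants that depend only on $K$, $M$, and the exponents in the assumptions.

### 4.1 Upper bounds

**Standard assumption: Source condition.** We measure the regularity of each bridge against the operator of its own period.

**Assumption 3 (Source).** For some $\beta,\gamma\in[0,1]$, we have $h_t=(T_t^*T_t)^{\beta/2}v_t$ and $q_t=(T_tT_t^*)^{\gamma/2}v_t'$, with $\|v_t\|\vee\|v_t'\|\le M$.

An exponent of zero is no restriction. If $\beta>0$, then $h_t$ is the minimal norm solution of (3) given $h_{t+1}$, so it is identified.

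**Key assumption: Comparable proxies.** Let $\Pi_{t,s}$ be the spectral projection of $B_tB_t^*$ on $[0,s^2]$. Its range consists of latent features that $Z_t$ predicts with strength at most $s$.

**Assumption 4 (Comparability of order $\kappa\ge 0$).** $\|\Pi_{t,s}A_t\|_{\rm op}\le Ms^\kappa$ for all $t$ and all $s\in(0,1]$.

A feature that is almost invisible to $Z_t$ must also be faint in $W_t$. Completeness says that $B_t^*$ is injective. If $A_t$ is compact, completeness already gives $\|\Pi_{t,s}A_t\|_{\rm op}\to0$ as $s\to0$, and Assumption 4 attaches a rate to that limit.

**Proposition 1 (Primitive conditions).** Suppose that in each period, given $I_t=1$, one of the following holds with a common $\kappa\in(0,1]$.

1. *Repeated measurements.* The law of $W_t$ given $U_t$ equals the law of $Z_t$ given $U_t$, or is a garbling of it. Here one may take $\kappa=1$.
2. *Classical measurement error.* $U_t$ is uniform on a torus, and $W_t,Z_t$ add independent errors to it. The Fourier coefficients of the errors satisfy $|\varphi_W|\le L|\varphi_Z|^\kappa$ for a constant $L$.
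3. *Gaussian data.* $(U_t,W_t,Z_t)$ is jointly normal. The canonical correlations of $(U_t,W_t)$ are at most $\rho^\kappa$, and $(U_t,Z_t)$ has $\dim(U_t)$ canonical correlations that are at least $\rho>0$.

Then Assumption 4 holds for some $M$. It continues to hold if the law of $U_t$ is reweighted by any density bounded above and away from zero, with the laws of the proxies given $U_t$ unchanged.

The last statement allows irregular dynamics and irregular selection into treatment.

**Errors add at the latent level.** The next inequality is the reason that compounding stops.

**Lemma 3 (Latent recursion).** Under Assumptions 1 and 4, for every $s\in(0,1]$,

$$
\|A_t\Delta_t\|\le M^{1/2}\|A_{t+1}\Delta_{t+1}\|+s^{-1}\|r_t\|+Ms^\kappa\|\Delta_t\| .
$$

Only the new residual $r_t$ is divided by $s$. The inherited error enters equation $t$ through $B_t^*$, so undoing $B_t^*$ does not amplify it.

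Let $a=\kappa/(1+\kappa)$ and $b=\beta/(1+\beta)$. Define $\lambda_k=\lambda_k(\beta,\kappa)$ by

$$
\lambda_0=1,\qquad \lambda_k=b\{a+(1-a)\lambda_{k-1}\}. \tag{4}
$$

This sequence is nonincreasing, has $\lambda_1=b$, and has the closed form (1).

**Theorem 1 (Rates for Algorithm 1).** Suppose Assumptions 1 to 4 hold. On the event of Lemma 2:

1. The weights $\mu_t=\delta^{-2\lambda_{K-t+1}}$ give $\|\hat h_t-h_t\|\le C\delta^{\lambda_{K-t+1}}$ for all $t$.
2. Equal weights give $\|\hat h_t-h_t\|\le C\delta^{\lambda_\infty}$ for all $t$.

Suppose Assumption 4 also holds with $A_t$ and $B_t$ exchanged, at order $\kappa'\ge0$. Then both statements hold for $\hat q_t$, with exponents $\lambda_t(\gamma,\kappa')$ and $\lambda_\infty(\gamma,\kappa')$.

**Remark 1 (Why the latent norm matters).** Assumption 4 implies the observable inequality $\|S_{t-1}g\|\le C\|T_tg\|^a\|g\|^{1-a}$, a fractional form of relative well posedness. Applying it period by period gives only the exponent $b\{a+(1-a)b\}^{K-1}$, which tends to zero. The positive limit in Theorem 1 uses both factors in (2).

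When each proxy is as informative as the other, compounding can disappear altogether.

**Proposition 2 (Equally informative proxies).** Suppose Assumptions 1 to 3 hold with $\beta\le1/2$. Suppose $M^{-1}\|A_t^*f\|\le\|B_t^*f\|\le M\|A_t^*f\|$ for all $f$ and $t$. On the event of Lemma 2, equal weights give the one period rate $\|\hat h_t-h_t\|\le C\delta^{b}$ for all $t$.

### 4.2 Lower bounds

Under Assumptions 1 to 4 with $\gamma\le\beta$, no estimator improves on (4).

**Theorem 2 (Minimax lower bounds).** Fix $K\ge1$, $\beta\in(0,1]$, $\gamma\in[0,\beta]$, and $\kappa\ge0$. There are constants $M,n_0,c_*>0$ with the following property. For every $n\ge n_0$ and $\delta\in[(\log n/n)^{1/2},1]$, there are sample spaces and function spaces such that the set $\mathcal P$ of laws satisfying Assumptions 1 to 4 obeys

$$
\inf_{\tilde h_t}\sup_{P\in\mathcal P}P\left(\|\tilde h_t-h_t\|\ge c_*\delta^{\lambda_{K-t+1}}\right)\ge\tfrac13\quad\text{for each }t,
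$$

$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\left\{|\tilde\theta-\theta|\ge c_*(n^{-1/2}+\delta^{1+\lambda_K})\right\}\ge\tfrac13 .
$$

The infima are over all estimators based on $2n$ observations. If $\gamma=0$, the statement remains true when $\mathcal P$ is restricted to laws with every $B_t^*$ injective.

The function spaces are simple. They consist of bounded functions that use a few of many binary covariates. The last statement, with $\kappa=0$, shows that completeness without a rate permits the exponent $b^K$.

The proof builds two chains of perturbations. One runs backward through the outcome bridges and grows according to (4). The other runs forward through the treatment bridges. The observed law responds to the two chains additively, at order $\delta$. The treatment effect responds to their interaction, at order $\delta^{1+\lambda_K}$.

## 5 Semiparametric inference

We use the doubly robust score of Ying et al. (2023),

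$$
\psi(h,q)=h_1(W_1)+\sum_{t=1}^KI_tq_t(Z_t)\{h_{t+1}(W_{t+1})-h_t(W_t)\}.
$$

**Algorithm 2 (Treatment effect).** Run Algorithm 1 on each half of the sample, and evaluate $\psi(\hat h,\hat q)$ on the other half. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the $2n$ values.

Under the weights in Theorem 1.1, let $\lambda=\lambda_K(\beta,\kappa)$ and $\lambda'=\lambda_K(\gamma,\kappa')$. Under equal weights, replace $\lambda_K$ by $\lambda_\infty$. The choice $\kappa'=0$ is always allowed.

**Theorem 3 (Rate and normality).** Under Assumptions 1 to 4,

$$
\mathbb E|\hat\theta-\theta|\le C\left(n^{-1/2}+\delta^{1+\max(\lambda,\lambda')}\right).
$$

Suppose also that $\lambda,\lambda'>0$, that $n^{1/2}\delta^{1+\max(\lambda,\lambda')}\to0$, and that the variance of $\psi(h,q)$ stays bounded away from zero. Then $(2n)^{1/2}(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$ along any sequence of such laws.

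With equal weights, the analyst need not know which family of bridges is better posed. Theorems 2 and 3 together give the exact boundary for root $n$ estimation.

**Corollary 1 (Sharp threshold).** Let $\beta>0$, $\gamma\le\beta$, and $\delta=n^{-\alpha}$ with $\alpha\in(0,1/2)$. Let $M$ be large enough. The rate $n^{-1/2}$ is attainable uniformly over Assumptions 1 to 4, for every choice of spaces, if and only if $\alpha\ge1/(2+2\lambda_K)$. It is attainable at every fixed horizon if and only if

$$
\alpha\ge\frac{1+\kappa+\beta\kappa}{2(1+\kappa+2\beta\kappa)} .
$$

The right side is below $1/2$ exactly when $\kappa>0$.

## 6 Discussion

In a proxy panel, the cost of nesting depends on how the two proxies compare within a period. Any polynomial comparison keeps the rate exponent away from zero at all horizons. Without one, the exponent can decay geometrically.

The results have three limits. The constants depend on $K$, so it is the exponent that is uniform in the horizon. The lower bound is a worst case over function spaces of a given critical radius, and particular smoothness classes may allow faster rates. Finally, we do not claim sharpness when comparability holds in both directions. Proposition 2 shows that the rate can then improve.

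## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By Assumption 1.1, the law of $(W_t,Y^*)$ given $U_t$ and $I_{t-1}=1$ is unchanged by further conditioning on $(Z_t,D_t)$. With Assumption 1.2, this gives

$$
\mathbb E\{I_{t-1}f(U_t,W_t)^2\}\le M\,\mathbb E\{I_tf(U_t,W_t)^2\}. \tag{5}
$$

Jensen's inequality then bounds $\|V_t\|_{\rm op}$.

The adjoint $B_t^*$ is conditional expectation given $Z_t$ and $I_t=1$. On $I_t=1$, Assumption 1.1 gives

$$
\mathbb E\{h(W_t)\mid U_t,Z_t\}=A_th,\quad
\mathbb E\{g(W_{t+1})\mid U_{t+1},Z_t\}=A_{t+1}g,\quad
\mathbb E\{f(U_{t+1})\mid U_t,Z_t\}=V_tf .
$$

Iterated expectations give (2).

Next, $A_th_t=\mathbb E(Y^*\mid U_t,I_t=1)=\mathbb E(Y^*\mid U_t,I_{t-1}=1)$. Hence $A_th_t=V_tA_{t+1}h_{t+1}$ and $\theta=\mathbb E\,h_1(W_1)$. Applying $B_t^*$ gives the first equation in (3). The second follows from

$$
\mathbb E\{I_tq_tg(W_t)\}=\mathbb E(I_tq_t\,A_tg)=\mathbb E(I_{t-1}q_{t-1}\,A_tg)=\mathbb E\{I_{t-1}q_{t-1}g(W_t)\}. \qquad\square
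$$

*Proof of Lemma 2.* Let $R$ be the supremum of $|(\mathbb E_n-\mathbb E)\ell|$ over $\ell\in\mathcal L$ with $\mathbb E\ell^2\le\delta^2$. Symmetrization gives $\mathbb ER\le2\delta^2$. Talagrand's inequality in the form of Bousquet (2002) gives

$$
R\le2\,\mathbb ER+\delta(2u/n)^{1/2}+Cu/n
$$

with probability at least $1-e^{-u}$, where $C$ depends on the uniform bound of $\mathcal L$. Take $u=n\delta^2\ge\log n$, so that $R\le C\delta^2$. Since $\mathcal L$ is star shaped, rescaling yields

$$
|(\mathbb E_n-\mathbb E)\ell|\le C\{\delta(\mathbb E\ell^2)^{1/2}+\delta^2\}\quad\text{for all }\ell\in\mathcal L. \tag{6}
$$

This is the event in the lemma.

For $\ell=\ell_t(h,g,f)$ we have $\mathbb E\ell^2\le C\|f\|^2$ and $\mathbb E\ell=2\langle r,f\rangle-\|f\|^2$, where $r=T_th-S_tg$. By (6), for a large enough $C_0$,

$$
2\langle r,f\rangle-\tfrac32\|f\|^2-C_0\delta^2\ \le\ \mathbb E_n\ell\ \le\ 2\langle r,f\rangle-\tfrac12\|f\|^2+C_0\delta^2 .
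$$

At the true bridges $r=0$, so they are feasible. At any feasible point, closedness allows $f=r$, and so $\|r\|^2\le4C_0\delta^2$. The argument for $\ell_t'$ is the same, using (5) to bound its second moment. $\square$

## Appendix B. Proof of Theorem 1

*Proof of Lemma 3.* Let $g=V_tA_{t+1}\Delta_{t+1}$ and $\Pi=\Pi_{t,s}$. By (2), $r_t=B_t^*(A_t\Delta_t-g)$. Decompose

$$
A_t\Delta_t=(1-\Pi)g+(1-\Pi)(A_t\Delta_t-g)+\Pi A_t\Delta_t .
$$

The first term has norm at most $\|g\|$. The spectral theorem gives $\|(1-\Pi)f\|\le s^{-1}\|B_t^*f\|$, which bounds the second. Assumption 4 bounds the third. $\square$

*Proof of Theorem 1.* Let $\epsilon_t$ be the claimed rate, either $\delta^{\lambda_{K-t+1}}$ or $\delta^{\lambda_\infty}$. In both cases we may take $\mu_t=\epsilon_t^{-2}$. Set $\epsilon_{K+1}=\delta$ and $e_t=\delta^a\epsilon_t^{1-a}$. Both sequences are nonincreasing in $t$ and at least $\delta$. By (4), $e_{t+1}^{\,b}\le\epsilon_t$, that is,

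$$
e_{t+1}^{\,\beta}\le\epsilon_t^{1+\beta}. \tag{7}
$$

Let $J=\max(1,\max_t\|\Delta_t\|/\epsilon_t)$. We show that $J\le C$.

1. *Latent errors.* Apply Lemma 3 with $s=(\delta/\epsilon_t)^{1-a}$. Since $(1-a)\kappa=a$, we have $\delta/s=s^\kappa\epsilon_t=e_t$. By Lemma 2,
$$
\|A_t\Delta_t\|\le M^{1/2}\|A_{t+1}\Delta_{t+1}\|+CJe_t .
$$
Backward induction from $\Delta_{K+1}=0$ gives
$$
\|A_t\Delta_t\|\le CJe_t. \tag{8}
$$

2. *Source condition.* By (2) and (8),
$$
\|T_t\Delta_t\|\le\|r_t\|+M^{1/2}\|A_{t+1}\Delta_{t+1}\|\le CJe_{t+1}.
$$
Hölder's inequality for the spectral measure of $T_t^*T_t$ and (7) give
$$
|\langle h_t,\Delta_t\rangle|\le M\|(T_t^*T_t)^{\beta/2}\Delta_t\|\le M\|T_t\Delta_t\|^\beta\|\Delta_t\|^{1-\beta}\le CJ\epsilon_t^2 .
$$

3. *Minimality.* The truth is feasible, so $\sum_t\epsilon_t^{-2}\,\mathbb E_n\{I_t(\hat h_t^2-h_t^2)\}\le0$. We have $\|\hat h_t\|^2-\|h_t\|^2=\|\Delta_t\|^2+2\langle h_t,\Delta_t\rangle$. By (6),
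$$
\sum_t\frac{\|\Delta_t\|^2}{\epsilon_t^2}\le\sum_t\frac{2|\langle h_t,\Delta_t\rangle|+C\delta\|\Delta_t\|+C\delta^2}{\epsilon_t^2}\le CJ .
$$
Hence $J^2\le CJ$.

For the treatment bridges, (2) gives $r_t'=A_t^*(B_t\Delta_t'-V_{t-1}^*B_{t-1}\Delta'_{t-1})$, where the last term is absent for $t=1$. The same proof applies with time reversed and with $A_t$ and $B_t$ exchanged. $\square$

## Appendix C. Proof of Theorem 2

We first construct matrices. We then realize them as a causal model, and finally hide the perturbation among covariates. In this appendix, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean when applied to vectors. Sections C.1 and C.2 hold for any $\delta\in(0,1]$.

### C.1 Two chains of perturbations

Define

$$
\epsilon_t=\delta^{\lambda_{K-t+1}},\quad e_t=\delta^a\epsilon_t^{1-a},\quad d_t=\delta^{\lambda_t},\quad s_t=d_t^{1/\beta},\quad \Theta=\delta^{1+\lambda_K}.
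$$

The sequence $e_t$ is nonincreasing and $d_t$ is nondecreasing. By (4),

$$
e_{t+1}=\epsilon_t^{1+1/\beta},\qquad e_{K+1}=s_1d_1=\delta,\qquad s_Kd_K=e_2\ge\delta .
$$

We also need

$$
s_t^{1-a}d_t\le d_{t-1}\quad(t\ge2),\qquad\qquad \Theta\le e_Kd_1. \tag{9}
$$

For the first inequality, $\lambda_{t-1}\le b$ gives $\lambda_t\ge\{a+(1-a)b\}\lambda_{t-1}=\frac{a+\beta}{1+\beta}\lambda_{t-1}$. Since $(a+\beta)(1+\beta-a)=\beta(1+\beta)+a(1-a)$, it follows that $\lambda_t\{1+(1-a)/\beta\}\ge\lambda_{t-1}$.

For the second, $\lambda_K\ge ab$. The exponent of $\Theta$ therefore exceeds that of $e_Kd_1$ by at least $1+ab-\{a+(1-a)b+b\}=(1-a)(1-2b)\ge0$.

For each $t$, define block diagonal matrices $\Psi_t\in\mathbb R^{4\times6}$ and $\Phi_t\in\mathbb R^{6\times6}$, and vectors $x_t\in\mathbb R^4$ and $y_t\in\mathbb R^6$, from four blocks:

$$
\begin{array}{l|cccc}
\text{block}&\Psi_t&\Phi_t&x_t&y_t\\\hline
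0&1&1&0&0\\
1&(e_{t+1},\ e_t)/\epsilon_t&\operatorname{diag}(1,\ \delta/e_t)&\epsilon_t&(0,0)^\top\\
2&(s_t^a,\ 0)&\begin{pmatrix}s_t^{1-a}&0\\ s_t^{1-a}&1\end{pmatrix}&0&(d_t,d_t)^\top\\
3,\ \ t=1&s_K&1&d_K&\delta/s_K\\
3,\ \ 1<t<K&1&1&e_K&\Theta/e_K\\
3,\ \ t=K>1&s_K^a&s_K^{1-a}&\delta/s_K&d_K
\end{array}
$$

All entries lie in $[0,1]$. Every block $(\Psi,\Phi,x,y)$ has two properties.

**(P1)** $|\Psi|\le C\sigma_{\min}(\Phi)^\kappa$, where $\sigma_{\min}$ is the least singular value. This follows from $(1-a)\kappa=a$. In block 1, $|\Psi|\le\sqrt2(\delta/\epsilon_t)^a$ and $\sigma_{\min}(\Phi)=(\delta/\epsilon_t)^{1-a}$. In block 2, $\sigma_{\min}(\Phi)\ge s_t^{1-a}/\sqrt3$. The scalar blocks are immediate.

**(P2)** For the column $v=\Phi\Psi^\top$, we have $|x|\le|v|^\beta$, and $y$ is a multiple of $v$ with $|y|\le2|v|^\beta$. In block 1, $|v|\ge e_{t+1}/\epsilon_t=\epsilon_t^{1/\beta}$. In block 2, $v=(s_t,s_t)^\top$. In block 3, either $v=1$, or $v=s_K$ and $\delta/s_K\le d_K=s_K^\beta$.

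Let $\xi_t=\Psi_t^\top x_t$ and $\eta_t=\Phi_t^\top y_t$. Then

$$
\xi_t=(0,\ e_{t+1},\ e_t,\ 0,\ 0,\ \xi_{t6})^\top,\qquad
\eta_t=(0,\ 0,\ 0,\ 2s_t^{1-a}d_t,\ d_t,\ \eta_{t6})^\top,\qquad \xi_{t6}\,\eta_{t6}=\Theta .
$$

Let $\rho_t$ keep only the third coordinate of $\xi_t$, and let $\nu_t$ keep only the fifth coordinate of $\eta_t$. The table and (9) give

$$
|\xi_t-\rho_t|\le2e_{t+1}\quad(t<K),\qquad |\eta_t-\nu_t|\le3d_{t-1}\quad(t>1), \tag{10}
$$

$$
|\Phi_t\rho_t|=\delta,\qquad \Psi_t\nu_t=0,\qquad|\Phi_K\xi_K|\le2\delta,\qquad|\Psi_1\eta_1|\le3\delta. \tag{11}
$$

Let $o$ denote the first coordinate vector, in either dimension. For $\sigma,\tau\in\{-1,0,1\}$, set $\xi_t^\sigma=o+\sigma\xi_t$ and $\eta_t^\tau=o+\tau\eta_t$. Set $G_K=(\xi_K^\sigma)^\top$. For $t<K$, set

$$
G_t=oo^\top+G_t^0+\sigma\,o\rho_t^\top+\tau\,\nu_{t+1}o^\top,
$$

$$
G_t^0=\frac{\rho_{t+1}(\xi_t-\rho_t)^\top}{e_{t+1}^2}+\frac{(\eta_{t+1}-\nu_{t+1})\nu_t^\top}{d_t^2}-\Theta\,\frac{\rho_{t+1}\nu_t^\top}{e_{t+1}^2d_t^2}.
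$$

This is an elementary instance of the matrix completion problem of Parrott (1978). By (9) and (10), the three terms of $G_t^0$ have norms at most $2$, $3$, and $1$. Hence $\|G_t\|_{\rm op}\le9$.

Since $\langle\xi_t-\rho_t,\eta_t\rangle=\langle\xi_t,\eta_t-\nu_t\rangle=\Theta$ for all $t$, we have

$$
(G_t^0)^\top\xi_{t+1}=\xi_t-\rho_t,\qquad G_t^0\eta_t=\eta_{t+1}-\nu_{t+1}.
$$

Also $\langle\rho_t,\eta_t\rangle=\langle\nu_t,\xi_t\rangle=0$, and both $G_t^0$ and its transpose annihilate $o$. Therefore

$$
G_t^\top\xi_{t+1}^\sigma=\xi_t^\sigma,\qquad G_t\eta_t^\tau=\eta_{t+1}^\tau\qquad(t<K). \tag{12}
$$

### C.2 A causal model with these matrices

Let $u_t,z_t\in\{\pm1\}^6$, $w_t\in\{\pm1\}^4$, and $Y^*=u_{K+1}=w_{K+1}\in\{\pm1\}$. Bars denote histories. Densities are relative to uniform distributions, and $c>0$ is a small constant depending only on $K$. Take

$$
U_t=(\bar u_t,\bar w_{t-1}),\qquad W_t=\bar w_t,\qquad Z_t=(\bar z_t,\bar w_{t-1}).
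$$

Thus lagged outcome proxies act as observed covariates.

**Confounders and outcomes.** Draw $u_1$ with density $1+c\langle u_1,\eta_1^\tau\rangle$. Given $U_t$, draw $(w_t,u_{t+1})$ with density

$$
1+c\langle w_t,\Psi_tu_t\rangle+c\langle u_{t+1},G_tu_t\rangle .
$$

By induction and (12), the marginal density of $(\bar w_{t-1},u_t)$ is

$$
\omega_t=m_t+c^t\langle u_t,\eta_t^\tau\rangle,\qquad m_t=1+\sum_{k<t}c^{k+1}\langle w_k,\Psi_k\eta_k^\tau\rangle .
$$

**Treatments.** Let $\pi_0=1$ and $\pi_t=(1+c\langle z_t,\Phi_tu_t\rangle)/\omega_t$. Choose $c$ so that $\pi_t$ and all the densities above lie in $[0.9,1.1]$.

If $I_{t-1}=1$, use independent randomness to draw $(D_t,z_t)$, giving the event $D_t=1$ the subdensity $\pi_t/(2\pi_{t-1})$ in $z_t$. The treatment probability then lies in $[0.4,0.62]$. If $D_t=0$, record $z_t$ and all later observed variables as zero.

The ratios telescope. Given $U_t$, the event $I_t=1$ has subdensity $2^{-t}\pi_t$ in $\bar z_t$. It follows that $\mathbb P(I_t=1)=2^{-t}$ and that

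$$
\text{given }I_t=1,\quad(\bar w_{t-1},u_t,\bar z_t)\ \text{ has density }\ 1+c\langle z_t,\Phi_tu_t\rangle. \tag{13}
$$

**Assumption 1.** Given $U_t$, the variables $(\bar z_t,\bar D_t)$ are independent of the whole process $(\bar u_{K+1},\bar w_K)$. This gives part 1, and part 2 was just checked. Define

$$
h_t=c^{K-t}\langle o+\sigma x_t,w_t\rangle,\qquad q_t=2^t\left\{m_t+c^{t-1}\langle o+\tau y_t,z_t\rangle\right\}. \tag{14}
$$

By (12) and backward induction, $\mathbb E(Y^*\mid U_t)=c^{K-t+1}\langle\xi_t^\sigma,u_t\rangle=\mathbb E(h_t\mid U_t)$. Further conditioning on $I_t=1$ changes neither expectation.

Integrating $2^{-t}\pi_tq_t$ over $\bar z_t$ gives $\mathbb E(I_tq_t\mid U_t)=1$. The conditional independence above then gives $\mathbb E(I_{t-1}q_{t-1}\mid U_t)=1$. This proves part 3. The treatment effect is

$$
\theta=c^{K+1}\langle\xi_1^\sigma,\eta_1^\tau\rangle=c^{K+1}(1+\sigma\tau\Theta). \tag{15}
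$$

**Assumptions 3 and 4.** Condition on $I_t=1$ and on $\bar w_{t-1}$. By (13), each of $u_t$, $w_t$, and $\bar z_t$ is uniform, so its coordinates are orthonormal.

The operator $A_t$ fixes constants, maps $\langle x,w_t\rangle$ to $c\langle\Psi_t^\top x,u_t\rangle$, and annihilates everything orthogonal to these functions. The same holds for $B_t$, with $z_t$ and $\Phi_t$.

Hence $B_tB_t^*$ acts on linear functions of $u_t$ as $c^2\Phi_t^\top\Phi_t$. For $s<1$, the norm of $\Pi_{t,s}A_t$ is at most the largest $c|\Psi|$ among blocks with $c\,\sigma_{\min}(\Phi)\le s$. By (P1), this is at most $Cs^\kappa$. So Assumption 4 holds.

Likewise, $T_t$ fixes constants and acts on linear functions as $c^2\Phi_t\Psi_t^\top$. Each block contributes one singular value, $c^2|v|$. By (P2) and (14), both families of bridges satisfy a source condition of order $\beta$, with uniformly bounded source elements. Since $\|T_t\|_{\rm op}\le1$, order $\beta$ implies order $\gamma$. So Assumption 3 holds.

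**The observed law.** Let $p_t$ be the density of $(\bar z_t,\bar w_{t+1})$ given $I_t=1$. Using (13) and integrating out the latent variables,

$$
\begin{aligned}
p_0&=1+c^2\langle w_1,\Psi_1\eta_1^\tau\rangle,\\
p_t&=1+c^2\langle z_t,\Phi_t\Psi_t^\top w_t\rangle+c^3\langle w_{t+1},\Psi_{t+1}G_t\Phi_t^\top z_t\rangle\qquad(1\le t<K),\\
p_K&=1+c^2\langle z_K,\Phi_K\Psi_K^\top w_K\rangle+c^2Y^*\langle z_K,\Phi_K\xi_K^\sigma\rangle .
\end{aligned}
$$

A unit treated in every period has subdensity $2^{-K}p_K$. A unit first untreated in period $t$ reveals $(\bar z_{t-1},\bar w_t)$. Its subdensity is $2^{-(t-1)}p_{t-1}-2^{-t}$, because $p_t$ integrates to one over $(z_t,w_{t+1})$. For small $c$, all of these are at least $2^{-K-1}$.

The part of $\Psi_{t+1}G_t\Phi_t^\top$ that depends on the signs is $\sigma\,o(\Phi_t\rho_t)^\top+\tau(\Psi_{t+1}\nu_{t+1})o^\top$. By (11), the observed laws $P_{\sigma\tau}$ therefore satisfy

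$$
\frac{dP_{\sigma\tau}}{dP_{00}}=1+\sigma\phi_1+\tau\phi_2,\qquad|\phi_1|\vee|\phi_2|\le C\delta, \tag{16}
$$

where $\phi_1,\phi_2$ do not depend on the signs. The product $\sigma\tau$ appears in (15) and is absent from (16).

### C.3 Hiding the signs

Apply Sections C.1 and C.2 with $c_0\delta$ in place of $\delta$, for a small constant $c_0$. Add to all three histories a baseline covariate $X$, uniform on $\{\pm1\}^N$. Under $P_0$, take $(\sigma,\tau)=(0,0)$. Under $P_j^\pm$, take $(\sigma,\tau)=(X_j,\pm X_j)$. Assumptions 1, 3, and 4 hold given $X$, and therefore hold unconditionally.

**Assumption 2.** Let $\mathcal H_t,\mathcal Q_t$ contain all functions bounded by $M/4$ that depend on at most one coordinate of $X$. Let $\mathcal F_t,\mathcal G_t$ contain all functions bounded by $M$ that depend on at most three. Dependence on the proxies is unrestricted.

Realizability holds for large $M$. Conditional expectations introduce only the additional coordinate $X_j$. The operators $T_t,T_t^*,S_t$ do not increase supremum norms, and $S_{t-1}^*$ increases them by a factor of at most $1/0.4$. Hence closedness holds.

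Each $\ell\in\mathcal L$ depends on at most five coordinates of $X$. It is therefore constant on the cells of a partition with at most $C$ cells, each of probability zero or at least $1/C$. So $\mathbb E\ell^2\le\delta^2$ implies $|\ell|\le C\delta$ almost surely.

There are at most $CN^5$ cells over all such partitions. By the subgaussian maximal inequality, the local Rademacher complexity is at most

$$
C\delta\ \mathbb E\max_{\rm cells}|\mathbb E_n(\varsigma\,1_{\rm cell})|\le\delta\,(C_1\log N/n)^{1/2}.
$$

Assumption 2 thus holds with $N=\lfloor\exp(n\delta^2/C_1)\rfloor$.

**Indistinguishability.** By (16), $dP_j^\pm/dP_0=1+X_j\phi$ with $\phi=\phi_1\pm\phi_2$. Under $P_0$, the covariate $X$ is independent of the remaining data. The product of the likelihood ratios for $j$ and $k$ therefore has mean $1+1\{j=k\}\,\mathbb E\phi^2$.

Let $\bar P^\pm$ be the average over $j$ of the laws of $2n$ observations from $P_j^\pm$. Then

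$$
\chi^2(\bar P^\pm,P_0^{\otimes2n})=N^{-1}\{(1+\mathbb E\phi^2)^{2n}-1\}\le N^{-1}\exp(Cc_0^2n\delta^2).
$$

For small $c_0$ this is at most $2n^{-1/(2C_1)}$, because $n\delta^2\ge\log n$. For $n\ge n_0$, the three laws $P_0^{\otimes 2n},\bar P^+,\bar P^-$ are within total variation $1/3$ of one another.

By (15), the effects under $P_j^+$ and $P_k^-$ differ by $2c^{K+1}(c_0\delta)^{1+\lambda_K}$, for all $j,k$. Any estimator therefore errs by at least half this amount, with probability at least $1/3$, under one of these laws.

By (14), the bridge $h_t$ under $P_j^+$ is at distance at least $2^{-t/2}c^{K-t}(c_0\delta)^{\lambda_{K-t+1}}$ from the bridge under $P_0$. The norm on functions of $W_t$ is the same under all these laws. Testing $P_0^{\otimes2n}$ against $\bar P^+$ gives the bound for $h_t$.

For the term $n^{-1/2}$, let every treatment equal one, and let all histories be constant apart from $X$. Let $Y^*\in\{\pm1\}$ be independent of $X$, with mean $0$ or $n^{-1/2}/10$. Both laws belong to $\mathcal P$, with $h_t=\theta$ and $q_t=1$. The total variation between their samples is below $1/3$. Taking the larger of the two separations proves the bound for $\theta$.

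### C.4 Adding completeness

Let $\gamma=0$. Given $I_t=1$ and $(X,\bar w_{t-1})$, choose an orthonormal basis $(\chi_k)$ of the mean zero functions of $\bar u_t$. The number and supremum norms of these functions are bounded by a constant. Append signs $(z_{tk}')$ to $z_t$, and add $n^{-2}\sum_kz'_{tk}\chi_k(\bar u_t)$ to the numerator of $\pi_t$. For large $n$ this is a valid treatment mechanism.

The probability $\mathbb P(I_t=1\mid U_t)$, the bridges (14), and $\theta$ are unchanged. On mean zero functions, $B_tB_t^*$ increases by $n^{-4}$ times the identity. Hence $B_t^*$ is injective, and the projections $\Pi_{t,s}$ can only shrink.

On linear functions of $w_t$, the operator $T_t^*T_t$ increases by the diagonal matrix $n^{-4}c^2\Psi_t\Psi_t^\top$. So the source condition for $h_t$ persists. The verification of Assumption 2 is as before.

Compared with appending pure noise, the law of the sample moves by $O(1/n)$ in total variation. The testing bounds are therefore unaffected for large $n$. The two laws used for the term $n^{-1/2}$ are already complete. $\square$

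## Appendix D. Proof of Theorem 3

Condition on the training half. By (3),

$$
\mathbb E\,\psi(\hat h,\hat q)-\theta=S_0\Delta_1-\sum_t\langle\hat q_t,r_t\rangle .
$$

Also by (3), $\langle q_t,T_t\Delta_t\rangle=\langle q_{t-1},S_{t-1}\Delta_t\rangle$. So $\sum_t\langle q_t,r_t\rangle$ telescopes to $S_0\Delta_1$. Hence

$$
\mathbb E\,\psi(\hat h,\hat q)-\theta=-\sum_t\langle\Delta_t',r_t\rangle=-\sum_t\langle r_t',\Delta_t\rangle .
$$

By Lemma 2 and Theorem 1, the absolute value of this bias is at most $C\delta^{1+\max(\lambda,\lambda')}$ with probability at least $1-1/n$. The score is bounded, so its average over the other half has conditional variance at most $C/n$. This proves the risk bound.

By (5) and boundedness, the $L_2$ distance between $\psi(\hat h,\hat q)$ and $\psi(h,q)$ is at most $C\sum_t(\|\Delta_t\|+\|\Delta_t'\|)$. Under the additional conditions, this is $o_p(1)$ and the bias is $o_p(n^{-1/2})$. By the conditional Chebyshev inequality on each half, $\hat\theta$ differs from the full sample average of $\psi(h,q)$ by $o_p(n^{-1/2})$. The same $L_2$ bound makes $\hat\sigma^2$ consistent. The central limit theorem for bounded triangular arrays completes the proof. $\square$

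## Appendix E. Proofs of propositions and corollary

*Proof of Proposition 1.* It suffices to show

$$
\|A_t^*f\|\le L'\|B_t^*f\|^\kappa\|f\|^{1-\kappa} \tag{17}
$$

for a constant $L'$. Indeed, $\|B_t^*f\|\le s\|f\|$ on the range of $\Pi_{t,s}$, so (17) gives $\|A_t^*\Pi_{t,s}\|_{\rm op}\le L's^\kappa$.

In case 1, $A_t$ equals $B_t$ composed with a contraction. Hence $\|A_t^*f\|\le\|B_t^*f\|\le\|f\|$.

In case 2, let $\hat f$ denote the Fourier coefficients of $f$. Then (17) follows from Parseval's identity and Hölder's inequality:

$$
\sum|\varphi_W|^2|\hat f|^2\le L^2\left(\sum|\varphi_Z|^2|\hat f|^2\right)^\kappa\left(\sum|\hat f|^2\right)^{1-\kappa}.
$$

In case 3, Mehler's formula shows that $A_tA_t^*$ and $B_tB_t^*$ preserve the span of the Hermite polynomials of each total degree $k$. On that span, $A_tA_t^*\le\rho^{2k\kappa}$ and $B_tB_t^*\ge\rho^{2k}$. Hölder's inequality over $k$ gives (17).

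After reweighting by a density $p$, the conditional mean of $f$ given $W_t$ becomes $A_t^*(pf)/A_t^*p$, and similarly for $Z_t$. The three new norms in (17) are thus within constant factors of $\|A_t^*(pf)\|$, $\|B_t^*(pf)\|$, and $\|pf\|$. Apply (17) to $pf$. $\square$

*Proof of Proposition 2.* Inequality (17) holds with $\kappa=1$. Follow the proof of Theorem 1 with $\epsilon_t=\epsilon=\delta^b$ for $t\le K$. Step 1 does not use (7), and it gives $\|A_t\Delta_t\|\le CJ(\delta\epsilon)^{1/2}$.

The other half of the hypothesis gives $T_t^*T_t\le M^2(A_t^*A_t)^2$. The square root is operator monotone, so $\|(T_t^*T_t)^{1/4}\Delta_t\|\le M^{1/2}\|A_t\Delta_t\|$. Since $\beta\le1/2$, interpolation yields

$$
|\langle h_t,\Delta_t\rangle|\le C\|A_t\Delta_t\|^{2\beta}\|\Delta_t\|^{1-2\beta}\le CJ\delta^\beta\epsilon^{1-\beta}=CJ\epsilon^2 .
$$

This replaces Step 2, and Step 3 is unchanged. $\square$

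*Proof of Corollary 1.* By Theorems 2 and 3, the worst case rate is $n^{-1/2}+n^{-\alpha(1+\lambda_K)}$. This gives the first statement. The second follows because $\lambda_K$ decreases to $\lambda_\infty$. $\square$
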